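\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On the limits of minimum distance procedures for threshold selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold of a power-law fit is commonly chosen by minimizing a Kolmogorov--Smirnov distance. Drees, Jan{\ss}en, Resnick and Wang found that, for Pareto samples, the resulting Hill estimator has an inflated variance and a non-normal limit. We ask how much can be gained by minimizing something else. We allow any criterion that is a function of the relative exceedances, is invariant under powers of the data, and does not involve the sample size. For iid Pareto data we determine all limit laws that such criteria can produce at rate $n^{-1/2}$; the only normal one is the efficient one. We then consider iid data satisfying a second order von Mises condition with index $\rho>0$ and a deviation of constant sign, such as Fr\'echet or Burr data. For each such distribution, every Pareto-efficient criterion misses the optimal rate. If the asymptotic mean squared error for Pareto data is within a factor $1+\eps$ of the efficient one, then under the second order condition it exceeds that of the best deterministic number of exceedances by a factor of at least $(c_\rho-o(1))(\log(1/\eps))^{2\rho/(2\rho+1)}$ as $\eps\downarrow0$. The constant $c_\rho$ is explicit and is attained. Under the same assumptions, the ratio of the selected to the optimal number of exceedances never converges to a positive constant.
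\end{abstract}

\noindent\textbf{Key words.} Power laws, threshold selection, Hill estimator, constrained risk, diffusions with resetting

\smallskip
\noindent\textbf{AMS subject classifications.} 62G32, 62G20, 62E20, 60G70, 60J60

\section{Introduction}

A power law is usually a model for the largest observations only. Whether the data are incomes, insurance claims or degrees in a network, one has to decide where the tail begins before its index can be estimated. A high threshold leaves few observations, and a low one brings in data that the model does not describe. Many rules for this decision have been proposed; the survey \cite{BD26} reviews more than forty.

A particularly popular rule is that of Clauset, Shalizi and Newman \cite{CSN09}. It fits a Pareto law above each candidate threshold and keeps the threshold with the smallest Kolmogorov--Smirnov distance. Drees, Jan{\ss}en, Resnick and Wang \cite{DJRW20} called it the minimum distance selection procedure (MDSP) and analyzed it for Pareto tails. Assuming that a limit process has a unique minimizer, they derived the joint limit of the selected sample fraction and the Hill estimator for Pareto samples. They observed three defects: the fraction stays random, the limit of the estimator is not normal, and, by simulation, its variance is about 88\% above the efficient one. They also remarked that under a second order condition the MDSP does not find the number of exceedances that minimizes the mean squared error. Consistency of the MDSP for regularly varying tails with continuous distribution and quantile functions was proved in \cite{BCHZ20}, and limit laws for network degrees were recently obtained in \cite{Wang26}.

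It is natural to blame these defects on the Kolmogorov--Smirnov distance. Other distances are discussed in \cite{CSN09,GBW08,BCHZ20}, and each of them can be combined with a weight or a penalty that favors low thresholds. In this paper we treat all such modifications at once and determine how much they can achieve.

\subsection{Selection by a criterion}

Let $X_{(1)}>\dots>X_{(n+1)}$ be the order statistics of $n+1$ positive iid observations with continuous distribution function $F$. Put
\[
 Z_i:=i\log\frac{X_{(i)}}{X_{(i+1)}},\qquad S_k:=Z_1+\dots+Z_k,\qquad \ha_k:=\frac{k}{S_k},\qquad 1\le i,k\le n .
\]
Then $\ha_k$ is the Hill estimator \cite{Hill75} based on $k$ exceedances. The vector $(Z_1,\dots,Z_k)$ carries the same information as the relative exceedances $X_{(i)}/X_{(k+1)}$, $i\le k$. Raising the data to a power $\lambda>0$ multiplies it by $\lambda$.

A \emph{criterion} is a sequence $C=(C_k)_{k\ge1}$ of Borel functions $C_k:(0,\infty)^k\to(-\infty,\infty]$ such that $C_k(\lambda z)=C_k(z)$ for all $\lambda>0$. For $m\le n$ let
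\[
 \kappa_m:=\text{the smallest minimizer of } C_k(Z_1,\dots,Z_k)\text{ over }1\le k\le m .
\]
The procedure selects $\kappa_n$ exceedances and reports $\ha_{\kappa_n}$. Note that $C_k$ may depend on $k$ in any way, but not on $n$.

Every function of $k$ and the residuals $(X_{(i)}/X_{(k+1)})^{-\ha_k}$, $i\le k$, defines a criterion. This covers the Kolmogorov--Smirnov, Kuiper, Cram\'er--von Mises and Anderson--Darling distances, their weighted and penalized versions, and their $p$-values. Our lower bounds use minimization only through the implication
\begin{equation}\label{eq:nest}
 \kappa_{m'}\le m\le m'\quad\Longrightarrow\quad \kappa_{m'}=\kappa_m .
\end{equation}
Conversely, suppose that $\kappa_k$ is a scale invariant Borel function of $Z_1,\dots,Z_k$ with $\kappa_1=1$ and
\begin{equation}\label{eq:hold}
 \kappa_k\in\{\kappa_{k-1},k\},\qquad k\ge2 .
\end{equation}
Then this rule arises from the criterion $C_k=-\kappa_k$. For example, we may select the largest $k$ that an invariant goodness-of-fit test accepts.

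\subsection{Summary}

We prove the following.
\begin{itemize}
\item For Pareto data, the possible limit laws of $\sqrt n(\ha_{\kappa_n}/\alpha-1)$ are exactly the mixtures of an explicit one-parameter family. Asymptotic normality, efficiency, and convergence of $\kappa_n/n$ to a positive constant are equivalent (Section~\ref{sec:par}).
\item A criterion with these properties misses the optimal rate for \emph{every} distribution in the second order class $\F$ of Section~\ref{sec:dev}. So the three defects found in \cite{DJRW20} are shared by every criterion that attains the optimal rate for even one member of $\F$.
\item The excess risk for Pareto data can be reduced to any $\eps>0$. We find the resulting loss at each $F\in\F$, with its sharp constant as $\eps\downarrow0$.
\item For $F\in\F$, no criterion concentrates $\kappa_n$ at the optimal number of exceedances.
\end{itemize}

The lower bounds for tail index estimation in \cite{HW84,Drees01,Novak14}, and those for adaptation in \cite{CK15,BT15}, concern the worst case over a class of distributions. They say nothing about a fixed $F$, and for unrestricted rules the conflict described above does not exist (Remark~\ref{rem:scope}). The idea of passing from a small risk under one law to a large risk under another by a change of measure is that of the constrained risk inequality of Brown and Low \cite{BL96}. In our case the two laws are fixed, and the full sample separates them easily. It is \eqref{eq:nest} that makes the argument possible, because it lets us compare the top of a large sample from $F$ with the whole of a much smaller Pareto sample.

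The proofs are collected in the appendix.

\section{The Pareto case}\label{sec:par}

In this section $1-F(x)=(x/x_0)^{-\alpha}$ for $x\ge x_0$. The variables $\alpha Z_i$ are then iid standard exponential, and $\ha_n$ is efficient, with $\sqrt n(\ha_n/\alpha-1)\Rightarrow N(0,1)$. We measure the performance of a criterion by
\[
 V(C):=\lim_{M\to\infty}\limsup_{n\to\infty}E\big[\,n(\ha_{\kappa_n}/\alpha-1)^2\wedge M\,\big],
\]
which depends neither on $\alpha$ nor on $x_0$. If a limit law exists, $V(C)$ is its second moment. We shall see that $V(C)\ge1$, and we call $C$ \emph{Pareto-efficient} if $V(C)=1$. The simulations in \cite{DJRW20} indicate $V\approx1.88$ for the MDSP.

To see which limits can occur, consider the discrepancy between the selected and the efficient estimator,
\begin{equation}\label{eq:Delta}
 \Delta_m:=\sqrt m\,\log(\ha_{\kappa_m}/\ha_m),
\end{equation}
as a process in the time $\log m$. While $\kappa_m$ stays constant, $\Delta_m$ moves approximately like a diffusion with unit variance and drift $y/2$. When $\kappa_m$ changes, $\Delta_m$ returns to $0$ by \eqref{eq:hold}. Thus a criterion is a policy for resetting a diffusion, and a limit law of $\Delta_m$ is a stationary law under such a policy.

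Let $\Phi$ be the standard normal distribution function. Let $\nu_0$ be the point mass at $0$. For $r\ne0$, let $\nu_r$ be the probability law on the interval between $0$ and $r$ with density proportional to
\[
 e^{y^2/2}\,|\Phi(r)-\Phi(y)| .
\]

\begin{theorem}\label{th:laws}
Let the observations be iid Pareto. A probability law on $\R$ is the weak limit of $\sqrt n(\ha_{\kappa_n}/\alpha-1)$ for some criterion if and only if it equals
\[
 N(0,1)*\int_\R\nu_r\,\pi(dr)
\]
for some probability measure $\pi$ on $\R$, where $*$ denotes convolution.
\end{theorem}

The laws $\nu_r$ are normalized Green functions. Stationary laws of this kind, and their lack of smoothness at the resetting point, are familiar for particular resetting mechanisms \cite{GK02,EM11}. By Theorem~\ref{th:laws} no policy, however it uses the past, can avoid them. This has the following consequence.

\begin{corollary}\label{cor:equiv}
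For iid Pareto observations and any criterion $C$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sqrt n(\ha_{\kappa_n}/\alpha-1)$ converges weakly to a normal law, with any mean and variance;
\item[(b)] $V(C)=1$;
\item[(c)] $\kappa_n/n$ converges in probability to a positive constant;
\item[(d)] $\kappa_n/n\to1$ in probability.
\end{enumerate}
\end{corollary}

In particular, one cannot obtain a normal limit at rate $n^{-1/2}$ by accepting a larger variance. The three defects of the MDSP can only be removed together. We now examine the cost of removing them.

\section{Second order deviations from the Pareto model}\label{sec:dev}

Let $\F$ be the class of distributions on $(0,\infty)$ whose quantile function satisfies
\begin{equation}\label{eq:model}
 -t\,\frac{d}{dt}\log F^{\leftarrow}(1-t)=\frac{1+a(t)}{\alpha},\quad 0<t<1,\qquad a(t)\sim bt^\rho\quad(t\downarrow0).
\end{equation}
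Here $\alpha,\rho>0$, $b\neq0$, and $a>-1$ is continuous and has no zero in $(0,1)$. This is a von Mises form of the usual second order condition. The class contains the Fr\'echet laws ($\rho=1$), the Burr laws (with $a(t)=t^\rho/(1-t^\rho)$), and the law of the modulus of a Cauchy variable ($\rho=2$).

For deterministic intermediate $k$, the asymptotic mean squared error of $\ha_k/\alpha$ is $1/k+b^2(k/n)^{2\rho}/(1+\rho)^2$; see \cite{Hall82}. It is minimized at
\[
 N_n:=\Big(\frac{(1+\rho)^2}{2\rho b^2}\Big)^{1/(2\rho+1)}n^{2\rho/(2\rho+1)},
\]
where it equals $(2\rho+1)/(2\rho N_n)$. We call $N_n^{-1/2}$ the optimal rate, and define the relative risk
\[
 R_-(C,F):=\frac{2\rho}{2\rho+1}\lim_{M\to\infty}\liminf_{n\to\infty}E_F\big[N_n(\ha_{\kappa_n}/\alpha-1)^2\wedge M\big].
\]
The quantity $R_+(C,F)$ is defined in the same way with $\limsup$.

It turns out that the signal-to-noise ratio for detecting \eqref{eq:model} from the top $tN_n$ observations, with $\alpha$ unknown, is
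\begin{equation}\label{eq:zeta}
 \zeta\,t^{\rho+1/2},\qquad\text{where}\quad \zeta^2:=\frac{\rho}{2(2\rho+1)}<\frac14 .
\end{equation}
So the deviation is hardly visible at the optimal threshold. A criterion with $V(C)\le1+\eps$ must keep $\ha_{\kappa_m}$ close to $\ha_m$, except on events of Pareto probability about $\eps$. It therefore follows the Hill plot until the ratio \eqref{eq:zeta} is about $(2\log(1/\eps))^{1/2}$. At that point the relative squared bias is
\[
 \Lambda_\rho(\eps):=\frac1{2\rho+1}\Big(\frac{4(2\rho+1)}{\rho}\log\frac1\eps\Big)^{2\rho/(2\rho+1)} .
\]

\begin{theorem}\label{th:price}
Let the observations be iid with distribution $F\in\F$.
\begin{enumerate}
\item[(i)] If $V(C)=1$, then $N_n^{1/2}|\ha_{\kappa_n}-\alpha|\to\infty$ in probability.
\item[(ii)] If $V(C)\le1+\eps$, then for every $\beta>0$
\[
 R_-(C,F)\ge\frac{2\rho}{2\rho+1}\,(2\rho\beta^2)^{-1/(2\rho+1)}\Big(\beta-\frac1{2\rho\beta}-\sqrt\eps\,\exp\frac{\rho^2\beta^2}{4\rho+2}\Big)_+^2 .
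\]
\item[(iii)] As $\eps\downarrow0$, $\ \inf\{R_-(C,F):V(C)\le1+\eps\}\ge(1-o(1))\Lambda_\rho(\eps)$.
\item[(iv)] There are criteria $C^\eps$, not depending on $F$, with $V(C^\eps)\le1+\eps$ and $R_+(C^\eps,F)\le(1+o(1))\Lambda_\rho(\eps)$ as $\eps\downarrow0$. The $o(1)$ term may depend on $F$.
\end{enumerate}
\end{theorem}

The lower bounds hold at each single $F$, even for a criterion designed for that $F$. As an illustration of (ii), take $\rho=1$, $\eps=0.01$ and $\beta=3$, which gives $R_-\ge1.44$. So a criterion whose mean squared error for Pareto data is within 1\% of the optimum loses at least 20\% in root mean squared error for Fr\'echet data. Combining (i) with Corollary~\ref{cor:equiv} gives the next statement.

\begin{corollary}\label{cor:dich}
Suppose that a criterion attains $\ha_{\kappa_n}-\alpha=O_P(N_n^{-1/2})$ for at least one $F\in\F$. Then, for Pareto data, $V(C)>1$, the fraction $\kappa_n/n$ has no positive constant limit, and $\sqrt n(\ha_{\kappa_n}-\alpha)$ has no normal limit.
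\end{corollary}

The criteria in (iv) are simple. Put $S_0=0$ and extend $S_k$ to real arguments by linear interpolation. For $c\ge4$ let $d:=\lceil c^{1/4}\rceil$ and
\begin{equation}\label{eq:rule}
 Q_k:=kd\sum_{l=1}^d\Big(\frac{S_{lk/d}-S_{(l-1)k/d}}{S_k}-\frac1d\Big)^2,\qquad
 \kappa_m:=\max\{k\le m:Q_k\le c\}.
\end{equation}
Since $Q_1=0$, this rule is well defined, and it satisfies \eqref{eq:hold}. We use it with $c\sim2\log(1/\eps)$. Diagnostics based on a trend in the $Z_i$ appear in \cite{GH01,GBW08}, and the largest accepted range is used in \cite{DC13}. The point here is that this calibration attains the lower bound for all $\rho$ simultaneously.

Our last result concerns the selected number of exceedances itself. It makes no assumption about the behavior for Pareto data. It shows that the failure to locate $N_n$, noted for the MDSP in \cite[Remark~3.2]{DJRW20}, is common to all criteria.

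\begin{theorem}\label{th:spread}
Let $F\in\F$, let $0<s<s'$, and let $J\ge1$ be an integer. For every criterion,
\begin{equation}\label{eq:spread}
 \liminf_{n\to\infty}P_F\{sN_n<\kappa_n\le s'N_n\}\le\frac1J\bigg(1+\frac{\zeta\,(s')^{\rho+1/2}}{\sqrt{2\pi}}\Big[\Big(\frac{s'}s\Big)^{(J-1)(\rho+1/2)}-1\Big]\bigg).
\end{equation}
In particular, if $\kappa_n/N_n$ converges weakly, then its limit has no atom in $(0,\infty)$. If the functions $C_k$ are allowed to depend on $n$, then \eqref{eq:spread} still holds for the infimum of its left-hand side over all $F\in\F$ with given $\alpha$ and $\rho$.
\end{theorem}

For $\rho=1$, the choice $J=6$ bounds the limit inferior of the probability of coming within 10\% of $N_n$ by $0.28$.

\begin{remark}\label{rem:scope}
Rules that use the data below the selected threshold can do better. Under the conditions of those papers, the sequential rule of \cite{DK98} and the bootstrap rule of \cite{DHPV01} select $N_n(1+o_P(1))$ exceedances. Theorem~\ref{th:price} also needs $C_k$ to be free of $n$. For a given $F\in\F$, one could test the Pareto hypothesis consistently on the whole sample, and use $k=n$ on acceptance and $k=\fl{N_n}$ on rejection. This rule has $V=R_\pm=1$.

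Invariance excludes criteria such as $|\ha_k-\alpha_0|$ that favor one value of the index. The assumption that $a$ has no zero excludes an accidental cancellation of the bias at some $k$ of order $n$.
\end{remark}

\section{Conclusions}

For iid data, the random sample fraction, the excess variance and the non-normal limit of the MDSP are not peculiar to the Kolmogorov--Smirnov distance. Among invariant criteria computed from the relative exceedances alone, they can be removed only by giving up the optimal rate throughout the class $\F$. The excess variance can be made as small as $\eps$, and as $\eps\downarrow0$ the least possible cost is the factor $\Lambda_\rho(\eps)$, to first order.

We have not determined the best trade-off for a fixed $\eps$. In particular, our results do not say whether the MDSP is optimal among criteria with the same value of $V$. They do show that an invariant rule which is free of both losses must use more than a comparison of fits to relative exceedances, for instance the sample size or the observations below the threshold.

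\appendix
\section{Proofs}

Put $\ell_k:=\log(\ha_k/\alpha)$ and $h(x):=\alpha S_x/x-1$, so that $h(k)=\alpha/\ha_k-1$. Because of the truncation at $M$, the quantities $V$ and $R_\pm$ do not change if $\ha_{\kappa_n}/\alpha-1$ is replaced by $\ell_{\kappa_n}$ or by $-h(\kappa_n)$. The same holds for weak limits. Throughout, $W$ and $B$ denote standard Brownian motions.

For Pareto data we realize all sample sizes on one iid exponential sequence $(Z_i)$. By invariance, $\Delta_n$ is a function of $(Z_i/S_n)_{i\le n}$. This vector is independent of $(S_n,Z_{n+1},Z_{n+2},\dots)$. Hence
\begin{equation}\label{eq:split}
 \sqrt n\,\ell_{\kappa_n}=\sqrt n\,\ell_n+\Delta_n,\qquad\text{with $\Delta_n$ independent of }(\ell_k)_{k\ge n}.
\end{equation}
Since $\sqrt n\,\ell_n\Rightarrow N(0,1)$, it follows that
\begin{equation}\label{eq:V}
 V(C)=1+\sup_\nu\int y^2\,\nu(dy),
\end{equation}
where $\nu$ ranges over the subsequential limit laws of $\Delta_n$ on $[-\infty,\infty]$. By Donsker's theorem and time inversion,
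\begin{equation}\label{eq:Bn}
 B_n(x):=\sqrt n\,(\ell_n-\ell_{\fl{ne^x}})\ \Rightarrow\ B(1-e^{-x})
\end{equation}
locally uniformly in $x\ge0$. The process $x\mapsto e^{x/2}(y+B(1-e^{-x}))$ is a diffusion with generator
\[
 \mathcal A\varphi(y)=\tfrac12\big(\varphi''(y)+y\varphi'(y)\big).
\]

\begin{proof}[Proof of Theorem~\ref{th:laws}]
By \eqref{eq:split} and characteristic functions, $\sqrt n\,\ell_{\kappa_n}$ converges weakly on $\R$ if and only if $\Delta_n\Rightarrow\nu$ for some law $\nu$ on $\R$. The limit is then $N(0,1)*\nu$. We show that the possible $\nu$ are the mixtures of the $\nu_r$.

\emph{Necessity.} Let $\varphi\ge0$ be smooth with compact support, and let it vanish on $(-\delta,\delta)$ for some $\delta>0$. Fix $x>0$ and put $n'=\fl{ne^x}$. By \eqref{eq:nest} there are two cases:
\begin{align*}
 \kappa_{n'}=\kappa_n\quad&\text{and}\quad\Delta_{n'}=(n'/n)^{1/2}(\Delta_n+B_n(x)),\\
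 n<\kappa_{n'}\le n'\quad&\text{and}\quad|\Delta_{n'}|\le2e^{x/2}\sup_{u\le x}|B_n(u)|.
\end{align*}
Letting $n\to\infty$ and using \eqref{eq:split} and \eqref{eq:Bn}, we obtain
\[
 \int\varphi\,d\nu\le\int E\varphi\big(e^{x/2}(y+B(1-e^{-x}))\big)\,\nu(dy)+\|\varphi\|_\infty P\Big\{2e^{x/2}\sup_{u\le x}|B(u)|\ge\delta\Big\}.
\]
The last term is $o(x)$ as $x\downarrow0$, and $\mathcal A\varphi$ is bounded and continuous. Dynkin's formula therefore gives
\begin{equation}\label{eq:sub}
 \int\mathcal A\varphi\,d\nu\ge0 .
\end{equation}
Thus the Schwartz distribution $\nu''-(y\nu)'$ is a positive Radon measure $\chi$ on $\R\setminus\{0\}$.

On $(0,\infty)$ it follows that $\nu'-y\nu=\psi$, where $\psi$ is a nondecreasing function with $d\psi=\chi$. So $\nu$ has a locally absolutely continuous density $f$ there, and
\[
 (e^{-y^2/2}f)'=e^{-y^2/2}\psi .
\]
If $\psi$ were positive somewhere, then $e^{-y^2/2}f$ would eventually be strictly increasing, and $f$ would not be integrable. Hence $\psi\le0$, and $e^{-y^2/2}f$ decreases, necessarily to $0$. Therefore
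\[
 f(y)=e^{y^2/2}\int_y^\infty e^{-u^2/2}|\psi(u)|\,du\ \ge\ (1+o(1))\frac{|\psi(\infty)|}{y}\qquad(y\to\infty).
\]
Integrability forces $\psi(\infty)=0$, so $|\psi(u)|=\chi((u,\infty))$ for almost all $u$. By Fubini's theorem,
\[
 f(y)=\sqrt{2\pi}\int_{(y,\infty)}e^{y^2/2}(\Phi(r)-\Phi(y))\,\chi(dr).
\]
The negative half-line is symmetric, and any remaining mass sits at $0$. So $\nu$ is a mixture of the $\nu_r$.

\emph{Sufficiency.} Fix $r>0$. Put $\kappa_1=1$, $\kappa_2=2$ and, for $k\ge3$,
\[
 \kappa_k:=\begin{cases}\kappa_{k-1}&\text{if }0\le\sqrt k\,\log(\ha_{\kappa_{k-1}}/\ha_k)<r,\\ k&\text{otherwise.}\end{cases}
\]
This rule is invariant and satisfies \eqref{eq:hold}, and $\Delta_k\in[0,r)$. Until the first violation of the upper bound after time $n$,
\[
 \Delta_{\fl{ne^x}}=\Big(\frac{\fl{ne^x}}n\Big)^{1/2}\Big[\Delta_n+B_n(x)-\min\Big(0,\inf_{u\le x}(\Delta_n+B_n(u))\Big)\Big].
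\]
After each violation the same description restarts from $0$, with the subsequent increments of $B_n$.

Carry out this construction with the factor $e^{x/2}$, a starting point $y\in[0,r]$ and the path $B(1-e^{-x})$. The result is a process $\Theta$ with generator $\mathcal A$ that is reflected at $0$ and jumps to $0$ on reaching $r$. Fix $x>0$. Almost surely, $\Theta$ has finitely many jumps in $[0,x]$ and none at $x$, and at each jump the uninterrupted path would exceed $r$ immediately. Hence the jump times and the value at $x$ are almost surely stable under small perturbations of $y$ and $x$, and small uniform perturbations of the factor and the path.

Given $n'\to\infty$, put $n=\fl{n'e^{-x}}$ and pass to a subsequence along which $\Delta_n$ converges weakly. By \eqref{eq:split}, \eqref{eq:Bn} and the extended continuous mapping theorem, $\Delta_{n'}\Rightarrow\Theta(x)$ for some initial law on $[0,r]$.

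The jump times are regeneration times of $\Theta$. The cycle length has a continuous law with finite mean. The scale density of $\mathcal A$ is $e^{-y^2/2}$ and its speed density is $2e^{y^2/2}$, so the expected occupation density of a cycle is
\[
 2e^{y^2/2}\int_y^re^{-u^2/2}\,du,\qquad 0<y<r .
\]
A right-continuous regenerative process with nonlattice cycle length of finite mean converges weakly to the normalized occupation measure of a cycle \cite[Theorem~VI.1.2]{Asm03}. Thus $\Theta(x)\Rightarrow\nu_r$ as $x\to\infty$. The convergence is uniform in the initial law, because the time of the first jump is stochastically at most a cycle length. As $x$ was arbitrary in the preceding paragraph, $\Delta_n\Rightarrow\nu_r$.

The case $r<0$ is symmetric, and for $r=0$ we take $\kappa_k=k$. Finally, $Z_1/S_2$ is invariant, uniformly distributed, and independent of $(\ell_k)_{k\ge2}$. Use it to draw $r$ from $\pi$. Dominated convergence then gives $\Delta_n\Rightarrow\int\nu_r\,\pi(dr)$.
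\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Assume (a). Dividing characteristic functions shows that the limit $\nu$ of $\Delta_n$ is normal or a point mass. Suppose that it has a normal density $f$. By \eqref{eq:sub}, the continuous function $f'-yf$ is nondecreasing on both half-lines, hence on $\R$. It tends to $0$ at $\pm\infty$, so it vanishes. Then $f$ is a multiple of $e^{y^2/2}$, which is absurd. So $\nu$ is a point mass, and it equals $\nu_0$ because mixtures of the $\nu_r$ have no other atom. Now \eqref{eq:V} gives (b).

Assume (b), so that $\Delta_n\to0$ in probability. Let $0<t<1$ and $m=\fl{tn}$. On $\{\kappa_n\le m\}$, \eqref{eq:nest} gives
\[
 \sqrt n(\ell_m-\ell_n)=\Delta_n-(n/m)^{1/2}\Delta_m .
\]
The left-hand side has a nondegenerate normal limit, and the right-hand side tends to $0$. Hence $P\{\kappa_n\le m\}\to0$, which is (d).

By Donsker's theorem, (d) implies (a). Clearly (d) implies (c). Finally, suppose that $\kappa_n/n\to t_0\in(0,1)$, and take $t\in(t_0,1)$. By \eqref{eq:nest}, $\kappa_n=\kappa_{\fl{tn}}$ with probability tending to $1$. This gives $t_0=tt_0$, a contradiction. So (c) implies (d).
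\end{proof}

From now on $F\in\F$. We write $N=N_n$, $\sigma=\operatorname{sign}b$ and $\mu=\sigma(2\rho)^{-1/2}$, so that
\begin{equation}\label{eq:mu}
 \sqrt N\,\frac{b}{1+\rho}\Big(\frac Nn\Big)^\rho=\mu .
\end{equation}
Let $Y_n(t):=\sqrt N\,t\,h(tN)$ for $0<t\le n/N$, with $Y_n(0)=0$ and a constant extension beyond $n/N$. We represent $X_{(i)}=F^\leftarrow(1-U_i)$, where $U_1<\dots<U_{n+1}$ are uniform order statistics. The first lemma collects standard facts about the Hill plot in the form that we need.

\begin{lemma}\label{lem:hill}
(i) $Y_n(t)\Rightarrow W(t)+\mu t^{\rho+1}$, locally uniformly in $t\ge0$.

(ii) There are constants $c_1,c_2,\delta>0$, depending only on $F$, such that the probability of the event
\[
 \sigma h(x)\ge c_1(x/n)^\rho\ \text{ for all }x\in[KN,n],\qquad \sigma h(x)\le c_2(x/n)^\rho\ \text{ for all }x\in[KN,\delta n]
\]
tends to $1$ when first $n\to\infty$ and then $K\to\infty$.
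\end{lemma}

\begin{proof}
The variables $E_i=i\log(U_{i+1}/U_i)$ are iid standard exponential. By \eqref{eq:model}, $\alpha Z_i=E_i(1+a(u_i))$ for some $u_i\in[U_i,U_{i+1}]$. Hence
\[
 kh(k)=\Gamma_k+A_k,\qquad \Gamma_k:=\sum_{i\le k}(E_i-1),\qquad A_k:=\sum_{i\le k}E_ia(u_i),
\]
and $\sigma A_k$ is positive and increasing in $k$.

Given a small $\eta>0$, choose $\delta<1/2$ with $|a(t)/(bt^\rho)-1|\le\eta$ for $t\le2\delta$. By the law of large numbers, $\sup_{i\ge\sqrt N}|nu_i/i-1|\to0$ in probability, and $\sum_{i\le k}E_ii^\rho\sim k^{\rho+1}/(\rho+1)$. The terms with $i<\sqrt N$ contribute $O_P(N^{(\rho+1)/2}n^{-\rho})$ to $A_k$. Therefore, with probability tending to $1$,
\[
 \Big|\frac{A_k}{\mu\sqrt N(k/N)^{\rho+1}}-1\Big|\le2\eta\qquad\text{for all }N^{3/4}\le k\le\delta n .
\]
Together with monotonicity for smaller $k$ and Donsker's theorem, this proves (i).

Now fix $\eta=1/8$. By \eqref{eq:mu}, the denominator above equals $bk(k/n)^\rho/(1+\rho)$. By monotonicity, $\sigma A_k$ is bounded below by a constant multiple of $k(k/n)^\rho$ for $\delta n<k\le n$ as well. For each $\eta'>0$, the H\'ajek--R\'enyi inequality gives
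\[
 P\Big\{\sup_{k\ge KN}\frac{|\Gamma_k|}{\sqrt N(k/N)^{\rho+1}}>\eta'\Big\}=O(K^{-2\rho-1}).
\]
This proves (ii) for integers. For real $x$, the value $h(x)$ lies between the values at the two neighboring integers, so it suffices to adjust the constants.
\end{proof}

The second lemma is a local asymptotic normality statement for invariant events; see \cite{Drees01} for related limit experiments. Let $P_m$ be the law of $m$ iid standard exponential variables.

\begin{lemma}\label{lem:lan}
There are statistics $G_m$, depending only on $m$ and $\rho$, with $G_m\Rightarrow N(0,1)$ under $P_m$ and the following property. Let $n\to\infty$ and $m/N_n\to t\in(0,\infty)$, and put $z=\sigma\zeta t^{\rho+1/2}$. Then there are probability densities $L_n$ with respect to $P_m$ such that
\[
 P_F\{(Z_1,\dots,Z_m)\in A\}=\int_AL_n\,dP_m
\]
for every scale invariant Borel set $A$, and $\log L_n=zG_m-z^2/2+o_{P_m}(1)$. The $L_n$ are uniformly integrable.
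\end{lemma}

\begin{proof}
Condition on $U_{m+1}=u$, and put $\bar a=a(u)/(1+\rho)$. Multiply the variables $\log(X_{(i)}/X_{(m+1)})$, $i\le m$, by $\alpha/(1+\bar a)$. This does not affect invariant events. The results are the order statistics of $m$ independent copies of
\[
 y=\frac1{1+\bar a}\int_0^x\big(1+a(ue^{-v})\big)\,dv,\qquad x\text{ standard exponential}.
\]
This variable has hazard rate $1+g(y):=(1+\bar a)/(1+a(ue^{-x}))$. Its likelihood ratio $L_{n,u}$ with respect to a standard exponential sample $\xi_1,\dots,\xi_m$ is given by
\[
 \log L_{n,u}=\sum_{i=1}^m\Big(\log(1+g(\xi_i))-\int_0^{\xi_i}g(y)\,dy\Big).
\]
We regard symmetric functions of the $\xi_i$ as functions of their normalized spacings, which have law $P_m$.

Let $u=u_n\sim m/n$ be deterministic. Then $x/y\to1$ uniformly. By \eqref{eq:mu}, $\sqrt m\,g\to zw$ uniformly on $[0,\infty)$, where
\[
 w(y):=\frac{\sqrt{2\rho+1}}\rho\big(1-(1+\rho)e^{-\rho y}\big),\qquad Ew(\xi_1)^2=1 .
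\]
For bounded $g$, integration by parts shows that $g(\xi_1)-\int_0^{\xi_1}g$ has mean $0$ and variance $Eg(\xi_1)^2$; cf.\ \cite{EJ90}. A Taylor expansion of the logarithm now gives
\[
 \log L_{n,u_n}=zG_m-\frac{z^2}2+o_{P_m}(1),\qquad G_m:=\frac1{\sqrt m}\sum_{i=1}^m\Big(w(\xi_i)-\int_0^{\xi_i}w(y)\,dy\Big).
\]
The $L_{n,u_n}$ and their weak limit all have mean $1$, so they are uniformly integrable. Hence $\|L_{n,u_n}-L_{n,m/n}\|_1\to0$ for every such sequence $u_n$.

Let $L_n$ be the mixture of the $L_{n,u}$ over the law of $U_{m+1}$. Since $nU_{m+1}/m\to1$ in probability and the $L^1$ distances are at most $2$, we obtain $\|L_n-L_{n,m/n}\|_1\to0$. The assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price} (i)--(iii)]
Let $V(C)\le1+\eps$ with $\eps\ge0$. Fix $t>0$, and put $m=\fl{tN}$, $z=\sigma\zeta t^{\rho+1/2}$ and $\beta=|\mu|t^{\rho+1/2}$.

The statistic $\Delta_m$ of \eqref{eq:Delta} is an invariant function of $Z_1,\dots,Z_m$ that does not involve $n$. By \eqref{eq:V}, every subsequence has a further subsequence along which $(\Delta_m,G_m)\Rightarrow(\Delta,G)$ under $P_m$, with $E\Delta^2\le\eps$. By Lemma~\ref{lem:lan}, the law of $\Delta_m$ under $F$ then converges to $E[e^{zG-z^2/2};\Delta\in\cdot\,]$. Hence $\Delta_m$ is tight under $F$. Moreover, for all $M$,
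\begin{align}
 \limsup_{n\to\infty}E_F(|\Delta_m|\wedge M)&\le\sqrt\eps\,e^{z^2/2},\label{eq:CS}\\
 \limsup_{n\to\infty}P_F\{|\Delta_m|\ge1\}&\le\Phi\big(|z|+\Phi^{-1}(\eps)\big)\qquad(0<\eps<1).\label{eq:NP}
\end{align}
The first bound is the Cauchy--Schwarz inequality. The second is the Neyman--Pearson lemma, applied with $P\{|\Delta|\ge1\}\le\eps$.

Put $e_n:=\sigma\sqrt Nh(\kappa_n)$ and $I_n:=\min_{m\le k\le n}\sigma\sqrt Nh(k)$. If $\kappa_n>m$, then $e_n\ge I_n$. Otherwise $\kappa_n=\kappa_m$ by \eqref{eq:nest}, and
\[
 1+h(\kappa_n)=(1+h(m))\exp(-\Delta_m/\sqrt m).
\]
In both cases,
\begin{equation}\label{eq:key}
 e_n\ge I_n-t^{-1/2}|\Delta_m|-o_P(1).
\end{equation}
By Lemma~\ref{lem:hill}(ii), the terms of $I_n$ with $k\ge KN$ exceed a constant multiple of $K^\rho$ with high probability. So Lemma~\ref{lem:hill}(i) and time inversion give
\begin{equation}\label{eq:I}
 \sqrt t\,I_n\ \Rightarrow\ I:=\inf_{0<u\le1}\big(B(u)+\beta u^{-\rho}\big)\ \ge\ \beta-\sup_{u\le1}|B(u)| .
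\end{equation}

(i) If $\eps=0$, then $\Delta_m\to0$ under $F$ by \eqref{eq:CS}. As $t\to\infty$ we have $t^{-1/2}I\to\infty$ in probability, because $t^{-1/2}\beta=|\mu|t^\rho$. Since $t$ is arbitrary, \eqref{eq:key} gives $e_n\to\infty$ in probability.

(ii) From $(1-v)^{-\rho}\ge1+\rho v$ we get
\[
 I\ge\beta+B(1)+\inf_{0\le v<1}\big(B(1-v)-B(1)+\rho\beta v\big).
\]
The overall infimum of a Brownian motion with drift $\rho\beta$ has mean $-1/(2\rho\beta)$. Hence $EI\ge\beta-1/(2\rho\beta)$. By \eqref{eq:CS}, \eqref{eq:key} and \eqref{eq:I},
\[
 \lim_{M\to\infty}\liminf_{n\to\infty}E_F(|e_n|\wedge M)\ge t^{-1/2}\Big(\beta-\frac1{2\rho\beta}-\sqrt\eps\,e^{z^2/2}\Big).
\]
Now apply Jensen's inequality, and substitute $t=(2\rho\beta^2)^{1/(2\rho+1)}$ and $z^2=\rho^2\beta^2/(2\rho+1)$.

(iii) Fix $\eta\in(0,1)$ and choose $t$ with $z^2=2(1-\eta)\log(1/\eps)$. As $\eps\downarrow0$, we have $t\to\infty$, and the right-hand side of \eqref{eq:NP} tends to $0$. By \eqref{eq:key} and \eqref{eq:I},
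\[
 \liminf_{n\to\infty}P_F\{e_n\ge(1-\eta)|\mu|t^\rho\}\ge1-o(1),
\]
where $o(1)$ does not depend on $C$. Therefore
\[
 R_-(C,F)\ge(1-o(1))(1-\eta)^2\frac{t^{2\rho}}{2\rho+1}\ge(1-o(1))(1-\eta)^3\Lambda_\rho(\eps).
\]
Since $\eta$ is arbitrary, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price} (iv)]
Consider the rule \eqref{eq:rule}. For a continuous path $y$ with $y(0)=0$, put
\[
 q(y,t):=\frac dt\sum_{l=1}^d\Big(y\big(\tfrac{lt}d\big)-y\big(\tfrac{(l-1)t}d\big)-\frac{y(t)}d\Big)^2 .
\]
Then $q(\cdot,t)^{1/2}$ is a seminorm, and
\begin{equation}\label{eq:Qq}
 Q_k=q(Y_n,k/N)\big/(1+h(k))^2 .
\end{equation}

\emph{Step 1: a Gaussian estimate.} Each $q(W,t)$ has the $\chi^2_{d-1}$ law. The contrasts that define $q(W,d^{-j})$ are Wiener integrals of functions that have integral zero, vanish outside $[0,d^{-j}]$, and are constant on $[0,d^{-j-1}]$. Such functions are orthogonal for different $j$. So the variables $q(W,d^{-j})$, $j\ge0$, are independent. Let
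\[
 j^*:=\min\{j\ge0:q(W,d^{-j})<(\sqrt c-1)^2\},\qquad p:=P\{\chi^2_{d-1}\ge(\sqrt c-1)^2\}.
\]
Then $P\{j^*\ge j\}=p^j$. Since $d=o(c)$, Chernoff's bound gives $p\le e^{-(1-o(1))c/2}$ as $c\to\infty$.

Let $\omega(t):=\sup_{s\ge t}|W(s)|/s$. The variable $\sqrt t\,\omega(t)$ has the law of $\sup_{u\le1}|B(u)|$. By H\"older's inequality, for each $\theta\in(0,1)$ there is a constant $K_\theta$ with
\[
 E[\omega(d^{-j^*})^2;\,j^*\ge1]\le K_\theta\sum_{j\ge1}(dp^\theta)^j .
\]
As $\theta$ is arbitrary, we conclude that, as $c\to\infty$,
\begin{equation}\label{eq:omega}
 E[\omega(d^{-j^*})^2;\,j^*\ge1]\le e^{-(1-o(1))c/2},\qquad E\,\omega(d^{-j^*})^2=O(1).
\end{equation}

\emph{Step 2: Pareto data.} Define $Y_n$ with $N=n$. Then $Y_n\Rightarrow W$ on $[0,1]$. Let $(W,T)$ be a subsequential limit of $(Y_n,\kappa_n/n)$, realized with almost sure convergence, and extend $W$ to $[0,\infty)$. By \eqref{eq:Qq}, eventually $Q_k\le c$ at $k=\fl{nd^{-j^*}}$. So $T\ge d^{-j^*}$, and in particular $T=1$ if $j^*=0$. The limit $W(1)-W(T)/T$ of $\Delta_n$ is thus bounded in modulus by $2\omega(d^{-j^*})1\{j^*\ge1\}$. By \eqref{eq:V} and \eqref{eq:omega},
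\[
 V\le1+e^{-(1-o(1))c/2}.
\]
We can therefore choose $c=c(\eps)\sim2\log(1/\eps)$ with $V\le1+\eps$. This defines $C^\eps$.

\emph{Step 3: tightness of $\kappa_n/N$ under $F$.} Let $c$ be so large that $d\ge1/\delta$ and $c_2d^{-\rho}\le c_1/2$. On the event of Lemma~\ref{lem:hill}(ii), we have $0\le\sigma h(k/d)\le\sigma h(k)/2$ for $dKN\le k\le n$. Keeping only the term $l=1$ in \eqref{eq:rule}, we get for these $k$
\[
 Q_k\ge\frac kd\Big(\frac{h(k)-h(k/d)}{1+h(k)}\Big)^2\ge\frac k{4d}\Big(\frac{|h(k)|}{1+|h(k)|}\Big)^2\ge\frac{c_1^2\,k(k/n)^{2\rho}}{4d(1+c_1)^2}.
\]
By \eqref{eq:mu}, the right-hand side is a constant multiple of $(k/N)^{2\rho+1}$. It exceeds $c$ once $K$ is large. Hence $\kappa_n/N$ is tight.

\emph{Step 4: the risk under $F$.} Let $(y,T)$ be a subsequential limit of $(Y_n,\kappa_n/N)$, again with almost sure convergence. Here $y(t)=W(t)+y_0(t)$ with $y_0(t)=\mu t^{\rho+1}$. We have $q(y_0,t)=\zeta_d^2t^{2\rho+1}$, where $\zeta_d$ is the $L^2[0,1]$ norm of the projection of $\mu((\rho+1)s^\rho-1)$ onto the step functions with $d$ equal steps. So $\zeta_d\le\zeta<1/2$, and $\zeta_d\to\zeta$ as $d\to\infty$.

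The triangle inequality gives $q(y,d^{-j^*})<c$, so $T\ge d^{-j^*}>0$ as in Step 2. Consequently $q(y,T)\le c$ and $\sqrt Nh(\kappa_n)\to y(T)/T$.

Define $\tau$ by $\zeta_d^2\tau^{2\rho+1}=c$, and put
\[
 \Xi:=\sup_{t\ge\tau}\frac{\sqrt\tau}t\,\sup_{s\le t}|W(s)|\ \le\ \tau^{-1/2}\sup_{s\le\tau}|W(s)|+\sqrt\tau\,\omega(\tau).
\]
This variable is square integrable, and its law does not depend on $\tau$. We have $q(W,t)^{1/2}\le2dt^{-1/2}\sup_{s\le t}|W(s)|$. On $\{T\ge\tau\}$ it follows that
\[
 \sqrt c\,(T/\tau)^{\rho+1/2}=q(y_0,T)^{1/2}\le\sqrt c+2d\,\Xi\,(T/\tau)^{1/2}.
\]
Hence $T^\rho\le\tau^\rho(1+2d\,\Xi/\sqrt c)$ in all cases, and
\[
 \Big|\frac{y(T)}T\Big|\le|\mu|\tau^\rho\Big(1+\frac{2d\,\Xi}{\sqrt c}\Big)+\omega(d^{-j^*}).
\]
As $c\to\infty$, we have $d/\sqrt c\to0$ and $\tau\to\infty$. By \eqref{eq:omega}, the right-hand side has $L^2$ norm $(1+o(1))|\mu|\tau^\rho$, whichever subsequence was chosen. Therefore
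\[
 R_+(C^\eps,F)\le(1+o(1))\frac{\tau^{2\rho}}{2\rho+1}=(1+o(1))\Lambda_\rho(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spread}]
Let $\lambda>s'/s$. Choose sample sizes $n_j=n_j(n)$, $0\le j<J$, with $N_{n_j}/N_n\to\lambda^j$. For large $n$ the intervals $H_j:=(sN_{n_j},s'N_{n_j}]$ are disjoint, and $m:=\fl{s'N_{n_{J-1}}}$ is smaller than every $n_j$. The sets $A_j:=\{\kappa_m\in H_j\}\subset(0,\infty)^m$ are disjoint and scale invariant.

Let $P^{(j)}$ be the law of $(Z_1,\dots,Z_m)$ under $F$ when $n$ is replaced by $n_j$. By \eqref{eq:nest},
\[
 P_F\{\kappa_{n_j}\in H_j\}\le P^{(j)}(A_j).
\]
Lemma~\ref{lem:lan} applies to each $P^{(j)}$, with the same $G_m$ and with
\[
 z_j=\sigma\zeta\,(s'\lambda^{J-1-j})^{\rho+1/2}.
\]
So on invariant sets, the total variation distance between $P^{(j)}$ and $P^{(j+1)}$ is asymptotically at most $2\Phi(|z_j-z_{j+1}|/2)-1\le|z_j-z_{j+1}|/\sqrt{2\pi}$. With $\bar A_j:=A_0\cup\dots\cup A_j$, summation by parts gives
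\begin{align*}
 \sum_{j=0}^{J-1}P^{(j)}(A_j)&=P^{(J-1)}(\bar A_{J-1})+\sum_{j=0}^{J-2}\big(P^{(j)}(\bar A_j)-P^{(j+1)}(\bar A_j)\big)\\
 &\le1+\frac{|z_0-z_{J-1}|}{\sqrt{2\pi}}+o(1).
\end{align*}
The limit inferior of each term on the left is at least the left-hand side of \eqref{eq:spread}. Letting $\lambda\downarrow s'/s$ proves \eqref{eq:spread}. Letting $(s,s')$ shrink to a point shows that an atom of a weak limit in $(0,\infty)$ has mass at most $1/J$, for every $J$.

If the criterion depends on $n$, we keep $n$ fixed and vary the distribution instead. Let $F_j$ satisfy \eqref{eq:model} with $a(t)=\lambda^{-j(\rho+1/2)}t^\rho$. The optimal number of exceedances for $F_j$ is $\lambda^j$ times that for $F_0$. Since $G_m$ does not depend on $b$, the same argument applies with $P^{(j)}$ the law of $(Z_1,\dots,Z_m)$ under $F_j$.
\end{proof}

\end{document}
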